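# An Exact Condition for Arbitrarily Accurate Position Tracking under Known Input Delay in Uncertain Systems with Quadratic Velocity Terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second-order systems are considered whose dynamics contain a known constant-coefficient quadratic function of the velocity, unknown delayed and delay-free terms that are bounded in the velocity, and a bounded disturbance. The input delay is bounded, order preserving, and known in advance. Whether it limits position accuracy is decided by a matrix group, the holonomy group of the quadratic term. If the convex hull of this group contains zero, a vibrating controller attains any prescribed position accuracy with bounded signals, provided the error stays within a known bound until the first command arrives. The input delay may be long and the unknown state delay is arbitrary. If the convex hull does not contain zero and the input delay is bounded away from zero, a smooth disturbance enforces a positive error against every deterministic causal controller. The first case is generic in dimension $n\ge2$. The velocity is not tracked: for generic systems with $n\ge3$ and bounded measurable disturbances, the speed needed for accuracy $\varepsilon$ has exact order $\varepsilon^{-2}$.

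## I. Introduction

For linear systems, a known input delay can be removed from the stabilization problem by prediction [2], [3], and predictors can be modified to reject constant disturbances [4]. An unpredictable disturbance, however, acts for a full delay interval before any response reaches the plant. By superposition, its effect during that interval is the same under every controller. The delay therefore places a floor under the tracking error.

For nonlinear systems with known dynamics, predictors compensate long input and state delays [5], [6]. For uncertain dynamics, controllers built on an integral of past inputs give uniformly ultimately bounded tracking under constant [7], time-varying [1], and unknown [8] input delays. In particular, Kamalapurkar, Fischer, Obuz, and Dixon [1] treat a known input delay together with an unknown state delay. Their gain is limited by the input delay, so their ultimate bound cannot be reduced at will. The prescribed performance design in [9] also needs small delays, and it widens the error envelope by a delay-dependent term. These results suggest that the floor persists for the plants in [1]. Superposition is not available for those plants, and the question does not appear to have been examined.

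Oscillatory inputs are known to stabilize nonlinear systems without measurements [10], [11], including systems with state delay [12], and they have recently been used for model-free output tracking [13]. Three further ideas are borrowed here. Averaging an unwanted term over a group in a rapidly moving frame is the principle of dynamical decoupling in quantum control [14]. Generating Lie brackets by fast inputs is standard, also for ensembles driven by one input [15]. The alternative in Lemma 1 is modeled on the relation between invariant cones and vectors fixed by a maximal compact subgroup [16].

In this paper, the question is answered for plants of the form in [1] whose growth in the velocity comes from a constant-coefficient quadratic term. Under the assumptions of Section II:

a) A necessary and sufficient condition for the absence of a floor on the position error is obtained (Theorems 1 and 2). Sufficiency needs a bound on the error until the first command arrives. Necessity needs an input delay bounded away from zero.

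b) The condition holds generically for $n\ge2$. For the gyroscopic term of Euler's equations, it holds exactly when the moments of inertia are distinct (Proposition 1).

c) The speed required for a given accuracy against bounded measurable disturbances is determined up to a constant for generic systems with $n\ge3$ (Theorem 3).

d) An energy-conserving quadratic term need not be known, if it lies in a known compact set on which the condition holds and the other uncertainties are bounded (Corollary 1).

The controller does not predict the disturbance. It moves the plant around small loops, which turn the unknown velocity error so quickly that the error produces almost no displacement.

## II. Dynamic System

Consider the system
$$\ddot x=B(\dot x,\dot x)+h(x,\dot x,t)+g(x_{\tau_s},\dot x_{\tau_s},t)+d+u_{\tau_i},\tag{1}$$
where $x,\dot x\in\mathbb R^n$ are measured, $u\in\mathbb R^n$ is the input, and $B:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$ is a known symmetric bilinear map. This is the system of [1] with $f=B(\dot x,\dot x)+h$. As in [1], $\zeta_\tau$ equals $\zeta(t-\tau(t))$ if $t-\tau(t)>t_0$, and zero otherwise. Euclidean norms and the norms they induce are written $\|\cdot\|$.

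**Assumption 1.** The unknown functions $h$ and $g$ are continuous and locally Lipschitz in their first two arguments. Both $\|h(x,v,t)\|$ and $\|g(x,v,t)\|$ are at most $\rho(\|x\|)$, where $\rho$ is known and nondecreasing.

**Assumption 2.** The disturbance is measurable, and $\|d\|\le D$ for a known $D>0$.

**Assumption 3.** The desired trajectory $x_d\in C^2$ is known in advance, and $x_d,\dot x_d,\ddot x_d$ are bounded.

**Assumption 4.** The input delay $\tau_i\in C^1$ is known in advance, with $\dot\tau_i<1$ and $0\le\tau_i\le T$ for some $T>0$. The state delay $\tau_s\ge0$ is measurable and unknown.

*Remark 1.* In contrast to [1], $T$ need not be small, $d$ need not be smooth, and neither $\tau_s$ nor its rate is bounded. On the other hand, [1] needs no knowledge of $B$, allows general growth in the velocity, and uses only the present value of $\tau_i$.

Let $A(v)\triangleq2B(v,\cdot)$ and $A_i\triangleq A(b_i)$, where $b_1,\dots,b_n$ is the standard basis. Along a path $\xi$ in $\mathbb R^n$, the quadratic term transports small velocity errors by the solution of
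$$G'=A(\xi')G,\qquad G(0)=I.\tag{2}$$
Let $\mathfrak g$ be the matrix Lie algebra generated by the $A_i$, let $\mathfrak h\triangleq[\mathfrak g,\mathfrak g]$, and let $H$ be the group generated by $\exp\mathfrak h$. It is the holonomy group of (2), although only the definition just given is used. The condition studied in this paper is
$$0\in\operatorname{conv}H.\tag{3}$$
Let $m\ge2$ be the least integer such that the brackets of the $A_i$ of lengths $2,\dots,m$ generate the Lie algebra $\mathfrak h$.

**Proposition 1.** *Condition (3) fails if $n=1$ or $B=0$. For $n\ge2$, it holds on an open dense set of maps $B$. For $n\ge3$, it holds with $m=2$ on an open dense set. For*
$$B(v,v)=(c_1v_2v_3,\ c_2v_3v_1,\ c_3v_1v_2),$$
*where $c_1=(J_2-J_3)/J_1$ and cyclically, it holds if and only if the moments $J_1,J_2,J_3$ are distinct.*

*Proof.* If $n=1$ or $B=0$, then $H=\{I\}$. If $n\ge2$ and $\mathfrak h=\mathfrak{sl}_n$, then $H$ contains $SO(n)$, whose mean is zero. A finite list of brackets spans $\mathfrak{sl}_n$ when a minor, polynomial in $B$, is nonzero. Each genericity claim thus needs only one example.

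Let $E_{i,j}$ be the matrix units, with indices modulo $n$. Off-diagonal units whose directed graph is strongly connected generate $\mathfrak{sl}_n$. The choice $A_j=E_{j-1,j}$ defines a symmetric $B$ with $\mathfrak h=\mathfrak{sl}_n$. For odd $n\ge3$, the commutators $[A_{j-1},A_j]=E_{j-2,j}$ already generate $\mathfrak{sl}_n$.

For even $n\ge4$, change $A_1$ to $E_{0,1}+E_{-1,1}$. The commutators then include $E_{j-2,j}$ for $j\ne2$, as well as $E_{-2,1}$ and $E_{0,2}+E_{-1,2}$. The units with odd indices generate $E_{-1,-1}-E_{1,1}$, whose bracket with $E_{0,2}+E_{-1,2}$ is $E_{-1,2}$. The resulting graph is again strongly connected.

In the last example, $A_1=c_2E_{2,3}+c_3E_{3,2}$ and $[A_2,A_3]=c_1(c_3E_{3,2}-c_2E_{2,3})$, and cyclically. If $c_1c_2c_3\ne0$, all off-diagonal units lie in $\mathfrak g$, so $\mathfrak h=\mathfrak{sl}_3$. If, say, $c_3=0$, then the third row of each $A_i$ vanishes, and every element of $H$ has $(3,3)$ entry $1$. ∎

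## III. Control Objective

The objective is to make the position error
$$e_1\triangleq x_d-x$$
smaller than any prescribed tolerance. A *causal controller* is any deterministic rule that forms $u(t)$ from the state history up to time $t$ and yields a locally integrable $u_{\tau_i}$.

### A. Auxiliary constructions

Fix a maximal chain of $\mathfrak g$-invariant subspaces
$$\mathbb R^n=W_0\supset W_1\supset\dots\supset W_\nu=\{0\},$$
and let $|v|_i\triangleq\operatorname{dist}(v,W_i)$. A matrix $M$ is called *triangular* if it preserves every $W_i$. In that case $|Mv|_i\le\|M\||v|_i$.

Let $\mathcal N$ be the space of symmetric bilinear maps $C$ with $C(\mathbb R^n,W_{i-1})\subset W_i$ for all $i$. Subtracting from $v$ its projection on $W_{i-1}$ gives
$$|C(v,v)|_i\le\|C\|\,|v|_{i-1}^2,\qquad C\in\mathcal N.\tag{4}$$
Let $\mathcal P$ be the space of symmetric bilinear maps with $C(v,\cdot)\in\mathfrak g$ for all $v$, and define $(M^*C)(v,w)\triangleq M^{-1}C(Mv,Mw)$. Then $B\in\mathcal P$, and $M^*\mathcal P=\mathcal P$ for $M\in H$.

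**Lemma 1.** *a) If (3) holds, then $H$ has a compact subgroup $K$ whose normalized Haar measure satisfies*
$$\int_Kk\,dk=0,\qquad\int_Kk^*C\,dk\in\mathcal N\quad\text{for all }C\in\mathcal P.\tag{5}$$
*b) If (3) fails, then there are $\ell,c\in\mathbb R^n$ with $\|c\|=1$, and $\eta_0>0$, such that*
$$\ell^Te^{A(a)}Mc\ge\tfrac12\quad\text{for all }M\in H,\ \|a\|\le\eta_0.\tag{6}$$

*Proof.* Take a Levi decomposition $\mathfrak g=\mathfrak s\oplus\mathfrak r$ and a Cartan decomposition $\mathfrak s=\mathfrak k\oplus\mathfrak p$. Let $K\subset H$ be generated by $\exp\mathfrak k$. The following standard facts are used [17], [18].

- $\mathfrak h=\mathfrak s+[\mathfrak g,\mathfrak r]$, and $[\mathfrak g,\mathfrak r]$ acts as zero on each irreducible factor $W_{i-1}/W_i$.
- Each representation of $\mathfrak s$ is completely reducible and has an inner product making $\mathfrak k$ skew and $\mathfrak p$ symmetric. A given commuting complex structure can also be made skew.
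- $K$ is compact, and each product of elements of $\exp\mathfrak s$ has the form $ke^X$ with $k\in K$ and $X\in\mathfrak p$.
- $[\mathfrak k,\mathfrak p]=\mathfrak p$, $[\mathfrak p,\mathfrak p]\subset\mathfrak k$, and $\mathfrak k$ splits along the ideals of $\mathfrak s$.

Since (5) implies (3) and (6) excludes it, it suffices to prove that one of them always holds.

*Case 1: $K$ fixes a unit vector $c$.* Choose $i$ with $c\in W_{i-1}\setminus W_i$, and let $\bar c$ be the class of $c$ in $Z=W_{i-1}/W_i$. On $Z$, the radical $\mathfrak r$ commutes with $\mathfrak g$. By Schur's lemma, it acts within $\mathbb RI+\mathbb RJ$, where $J$ is zero or a complex structure commuting with $\mathfrak g$. Hence $e^{A(a)}M$ acts on $Z$ as
$$e^{\alpha(a)}\big(\cos\beta(a)\,I+\sin\beta(a)\,J\big)ke^X,\qquad k\in K,\ X\in\mathfrak p,$$
where $\alpha,\beta$ are fixed linear functionals, with $\beta=0$ if $J=0$.

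Use an inner product as above with $\langle\bar c,\bar c\rangle=1$. The map $k$ is orthogonal, commutes with $J$, and fixes $\bar c$. The map $Je^X$ is skew. Also $\langle\bar c,X\bar c\rangle=0$, because $X\in[\mathfrak k,\mathfrak p]$ and $\mathfrak k\bar c=0$. Let $\ell^T$ extend the functional $v\mapsto\langle\bar c,\bar v\rangle$ from $W_{i-1}$ to $\mathbb R^n$. Since $e^X\succeq I+X$, for small $a$,
$$\ell^Te^{A(a)}Mc=e^{\alpha(a)}\cos\beta(a)\,\langle\bar c,e^X\bar c\rangle\ge e^{\alpha(a)}\cos\beta(a).$$
This proves (6).

*Case 2: $K$ fixes no nonzero vector.* The matrix $\int k\,dk$ projects onto the fixed vectors, so it is zero. Consequently,
$$\text{a linear map }L\text{ with }L(kv)=L(v)\text{ for all }k,v\text{ is zero.}\tag{7}$$
It remains to show that every $K$-invariant $C\in\mathcal P$ lies in $\mathcal N$.

Conjugation by $K$ acts trivially on $\mathfrak g/\mathfrak h$, so (7) gives $C(v,\cdot)\in\mathfrak h$. Let $\sigma_v$ be the $\mathfrak s$-component of $C(v,\cdot)$. These two matrices act identically on each $W_{i-1}/W_i$, so it suffices to prove $\sigma=0$. Invariance gives $\sigma_{Yv}=[Y,\sigma_v]$ for $Y\in\mathfrak k$.

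Let $Z$ be an $\mathfrak s$-invariant complement of $W_i$ in $W_{i-1}$, with an inner product as above. For $u,v\in Z$, the vector $\sigma_uv\in Z$ is congruent to $C(u,v)$ modulo $W_i$. Thus $\sigma_uv=\sigma_vu$.

*Step 1: $\sigma_u|_Z$ is symmetric for $u\in Z$.* Let $\kappa_u$ be its skew part. Then $\kappa_u\in\mathfrak k|_Z$ and $\kappa_{Yu}=[Y,\kappa_u]$. The orthogonal complement $Z_1$ of the kernel of $u\mapsto\kappa_u$ is $K$-invariant.

For $u\in Z_1$, the identity $\kappa_{\kappa_uu}=[\kappa_u,\kappa_u]=0$ gives $\kappa_uu=0$. The form $\langle\kappa_uv,w\rangle$ is therefore alternating on $Z_1$. It is also the difference of $\langle\sigma_uv,w\rangle$, which is symmetric in $u,v$, and a form symmetric in $v,w$. Antisymmetrizing shows that it vanishes, so $\kappa_uZ_1=0$.

For $Y\in\mathfrak k|_Z$, it follows that $[\kappa_u,[\kappa_u,Y]]=-\kappa_{\kappa_uYu}=0$. The operator $[\kappa_u,\cdot]$ is skew for the trace inner product, so $[\kappa_u,Y]=0$. Thus $\kappa_{Yu}=0$, and $Yu=0$ for every $Y$. Hence $Z_1=\{0\}$.

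*Step 2: $\sigma_u|_Z=0$ for $u\in Z$.* This is a Peirce eigenvalue computation, as in [19]. The form $\langle\sigma_uv,w\rangle$ is now totally symmetric. If it is nonzero, maximize $\langle\sigma_uu,u\rangle$ on the unit sphere and rescale to obtain $q\ne0$ with $\sigma_qq=q$. Applying $Y\in\mathfrak k$ gives $\sigma_qYq=\frac12Yq$.

Let $w\in Z$ be an eigenvector of $\sigma_q$ with eigenvalue $\lambda$. The map $Y=[\sigma_q,\sigma_w]|_Z$ lies in $\mathfrak k|_Z$, and $Yq=(\lambda^2-\lambda)w$. Thus $\lambda\in\{0,\frac12,1\}$, and $\operatorname{tr}\sigma_q|_Z\ge1$. This contradicts (7), applied to $u\mapsto\operatorname{tr}\sigma_u|_Z$.

*Step 3: $\sigma_u=0$ for $u\in Z$.* Split $\mathfrak s=\mathfrak s'\oplus\mathfrak s''$ into ideals, where $\mathfrak s'$ is the kernel of the action on $Z$. By Step 2, $\sigma_u\in\mathfrak s'$. For $Y=Y'+Y''\in\mathfrak k$,
$$\sigma_{Yu}=\sigma_{Y''u}=[Y'',\sigma_u]=0.$$
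Thus $\sigma_{ku}=\sigma_u$ for all $k\in K$, and (7) applies. The spaces $Z$ span $\mathbb R^n$, so $\sigma=0$. ∎

The proof shows that (3) is equivalent to the absence of a common nonzero null vector of $\mathfrak k$. The next lemma realizes the averages in (5) by small closed motions.

**Lemma 2.** *Suppose (3) holds. There is $C_0\ge1$ with the following property. For each $\delta\in(0,1]$, there are a smooth $1$-periodic path $\xi$ that vanishes near the integers, a triangular matrix $Y$, and a $1$-periodic triangular solution of*
$$P'=A(\xi')P-PY,\qquad P(0)=I,\tag{8}$$
*such that $\|P^{\pm1}\|\le C_0$, $\|\xi'\|\le C_0\delta^{1-m}$, and*
$$\max\Big\{\|\xi\|,\ \|Y\|,\ \Big\|\int_0^1P\Big\|,\ \operatorname{dist}\Big(\int_0^1P^*B,\,\mathcal N\Big)\Big\}\le C_0\delta.\tag{9}$$

*Proof.* It suffices to treat small $\delta$. Define $\Phi(M)\triangleq(M,\ M^*B\bmod\mathcal N)$. Since $(Mk)^*B=k^*(M^*B)$, (5) gives $\int_K\Phi(Mk)\,dk=0$ for every $M\in H$.

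Haar measure has full support, so zero is in the relative interior of $\operatorname{conv}\Phi(MK)$. In particular, $-\Phi(M)$ belongs to the convex cone generated by $\Phi(H)$. That cone is therefore a vector space. It is generated, as a cone, by finitely many points $\Phi(M_1),\dots,\Phi(M_q)$.

One-parameter groups whose generators generate $\mathfrak h$ as a Lie algebra generate $H$ as a group [20]. Hence there is a closed path from $I$ through all the $M_i$ that consists of finitely many arcs $s\mapsto e^{s\lambda X}M$, $s\in[0,1]$. Here each $X$ is a bracket of the $A_i$ of some length $l\in\{2,\dots,m\}$. Insert pauses at the $M_i$, with durations that make the integral of $\Phi$ along the path zero. Rescale time to $[0,1]$ and call the result $\Gamma$. This path does not depend on $\delta$.

Consider one arc. The iterated group commutator of the matrices $e^{aA_i}$ that corresponds to $X$ equals $\exp(a^lX+O(a^{l+1}))$. It is the transport (2) around a closed polygon of length $O(a)$. Traverse this polygon $L=\lceil\delta^{-l}\rceil$ times, with $a=(|\lambda|/L)^{1/l}$, and reverse it if $\lambda<0$. Give each lap an equal share of the duration of the arc.

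Each full lap contributes an error $O(\delta^{l+1})$, and an unfinished lap contributes $O(\delta)$. The arc is thus followed to within $O(\delta)$, by a path of amplitude $O(\delta)$ and length $O(\delta^{1-l})$.

Do this for every arc and rest during the pauses. Time the edges smoothly, at rest near their ends and with at most twice the mean speed. This defines $\xi$. Its transport is triangular and satisfies $G=\Gamma+O(\delta)$ uniformly.

Since $G(1)=I+O(\delta)$, the power series $Y\triangleq\log G(1)$ is triangular and $O(\delta)$. Then $P(s)\triangleq G(s)e^{-sY}$ solves (8) and has $P(1)=I$. Finally, $P=\Gamma+O(\delta)$ and $\int_0^1\Phi(\Gamma)=0$ give (9). ∎

### B. Controller and error system

Let $t_1\le t_0+T$ be the arrival time of the first command, so that $t_1-\tau_i(t_1)=t_0$. Set $t_j\triangleq t_1+(j-1)T$ and $I_j\triangleq[t_j,t_{j+1})$.

Choose numbers $1\ge\delta_1\ge\delta_2\ge\dots>0$, and let $\omega_j\triangleq\lceil1/\delta_j\rceil/T$. With $\xi,P,Y$ taken from Lemma 2 for $\delta=\delta_j$, define
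$$\xi_j(t)\triangleq\xi(\omega_j(t-t_j)),\qquad P_j(t)\triangleq P(\omega_j(t-t_j)),\qquad Y_j\triangleq\omega_jY.$$
Note that $\|Y_j\|\le2C_0/T$.

Fix a smooth $\psi\ge0$ with support in $(0,T)$ and integral one. On $I_j$, a nominal velocity and two auxiliary errors are defined as
$$v\triangleq\dot x_d+\psi(t-t_j)a_j+\dot\xi_j,\qquad e_2\triangleq\dot x-v,\qquad r\triangleq P_j^{-1}e_2,$$
where $a_j\in\mathbb R^n$ is specified below. These signals are continuous across the sampling times, and $r(t_j)=-\dot e_1(t_j)$. Let $\Theta_j$ be the triangular solution of
$$\dot\Theta_j=\Lambda_j\Theta_j,\qquad\Theta_j(t_j)=I,\qquad\Lambda_j\triangleq P_j^{-1}A(\dot x_d+\psi a_j)P_j+Y_j.$$
The input that reaches the plant during $I_j$ is designed as
$$u_{\tau_i}\triangleq\dot v-B(v,v)-\tfrac1TP_j\Theta_jp_j,\tag{10}$$
where $a_1=p_1=0$ and
$$a_{j+1}\triangleq e_1(t_j)-a_j,\qquad p_{j+1}\triangleq\Theta_j(t_{j+1})\big(r(t_j)-p_j\big).\tag{11}$$
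The vectors $a_j$ and $p_j$ are predictions of $e_1(t_j)$ and $r(t_j)$.

On $I_1$, (10) uses no measurement. On $I_j$ with $j\ge2$, it uses measurements only up to $t_{j-1}\le t-\tau_i(t)$. Since $t-\tau_i(t)$ is strictly increasing, (10) defines a causal controller.

With $w\triangleq h+g+d$, substituting (10) into (1) gives
$$\dot e_2=A(v)e_2+B(e_2,e_2)+w-\tfrac1TP_j\Theta_jp_j.$$
By (8), the closed-loop error system is
$$\begin{aligned}\dot e_1&=-\psi a_j-\dot\xi_j-P_jr,\\ \dot r&=\Lambda_jr+(P_j^*B)(r,r)+P_j^{-1}w-\tfrac1T\Theta_jp_j.\end{aligned}\tag{12}$$
The large velocity $\dot\xi_j$ does not appear in $\dot r$. Thus $r$ varies slowly, while it enters $\dot e_1$ through the fast, nearly zero-mean factor $P_j$.

Define $z_j\triangleq r(t_j)-p_j$ and
$$F_j(t)\triangleq\int_{t_j}^tP_jr\,ds,\qquad Q_j(t)\triangleq\int_{t_j}^t\Theta_j^{-1}\big[(P_j^*B)(r,r)+P_j^{-1}w\big]ds.$$
Integrating (12) yields, on $I_j$,
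$$e_1=a_{j+1}+a_j\int_{t-t_j}^T\psi\,ds-\xi_j-F_j,\tag{13}$$
$$r=\Theta_j\Big(z_j+\frac{t_{j+1}-t}{T}p_j+Q_j\Big).\tag{14}$$
Moreover, $a_2=e_1(t_1)$, $z_1=-\dot e_1(t_1)$, and
$$a_{j+2}=-F_j(t_{j+1}),\qquad z_{j+1}=(\Theta_jQ_j)(t_{j+1}),\qquad p_{j+1}=\Theta_j(t_{j+1})z_j.\tag{15}$$

## IV. Stability Analysis

**Theorem 1.** *Let Assumptions 1–4 and (3) hold, and let $R>0$. There are $\delta_*\in(0,1]$ and $C>0$, depending only on $B,\rho,D,T,\psi,R$ and the bounds on $x_d$ and $\dot x_d$, with the following property. Suppose that $\delta_1\le\delta_*$ and that the solution satisfies*
$$\sup_{[t_0,t_1]}\|e_1\|\le R,\qquad\|\dot e_1(t_1)\|\le R.\tag{16}$$
*Then, under (10) and (11), it exists for all time, and*
$$\|e_1\|\le C\delta_{j-2}\ \text{ on }I_j\ \ (j\ge3),\qquad\|\dot x\|\le C\delta_j^{-m}\ \text{ on }I_j\ \ (j\ge1).\tag{17}$$
*In particular, for small $\varepsilon$, the choice $\delta_j\equiv\varepsilon/C$ gives $\|e_1(t)\|\le\varepsilon$ for all $t\ge t_0+3T$, with a bounded input and with speed $O(\varepsilon^{-m})$ after $t_1$. If $\delta_j\to0$, then $e_1\to0$.*

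*Proof.* Let $\bar R\ge R$ be a constant specified below. Consider the maximal interval starting at $t_1$ on which the solution exists and
$$\|r\|\le\bar R+1,\qquad\|F_j\|\le1\ \text{ on each }I_j.\tag{18}$$
All estimates and suprema refer to this interval.

*Bounds independent of $\bar R$.* By (15) and (16), $\|a_j\|$ and $\|a_{j+1}\|$ are at most $R+1$. Then (13) gives $\|e_1\|\le2R+3+C_0$. This bound also holds on $[t_0,t_1]$, so for any state delay,
$$\|w\|\le\bar w\triangleq2\rho\big(\sup\|x_d\|+2R+3+C_0\big)+D.$$
By (9), the mean of $P_j^*B$ is within $C_0\delta_j$ of some $\bar B_j\in\mathcal N$. There is $C_1\ge1$, independent of $\bar R$ and of the $\delta_j$, that bounds $\|P_j^{\pm1}\|$, $\|\Lambda_j\|$, $\|\Theta_j^{\pm1}\|$, and $\|\bar B_j\|$. Define
$$R_0\triangleq0,\qquad R_i\triangleq3C_1^3\big(R+TC_1^2(R_{i-1}^2+\bar w)+1\big),\qquad\bar R\triangleq R_\nu.$$

*Averaging.* By (18) and (15), the quantities $Q_j,z_j,p_j$ are bounded independently of $j$ and of the $\delta_j$. By (12), so is $\dot r$. Hence $r$ and $\Theta_j^{-1}$ are uniformly bounded and uniformly Lipschitz on each $I_j$.

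The functions $P_j$ and $P_j^*B$ are uniformly bounded and have period at most $T\delta_j$. After their means are subtracted, their primitives are $O(\delta_j)$. Integration by parts and (9) give a constant $C_2$, independent of $j$ and of the $\delta_j$, such that
$$\|F_j\|\le C_2\delta_j,\qquad\Big\|Q_j-\int_{t_j}^t\Theta_j^{-1}\big[\bar B_j(r,r)+P_j^{-1}w\big]ds\Big\|\le C_2\delta_j.\tag{19}$$
Set $\delta_*\triangleq\min\{1,1/(2C_2)\}$.

*Cascade.* Let $S_i\triangleq\sup|r|_i$, so that $S_0=0$ and $S_\nu=\sup\|r\|$. Since $\Theta_j^{\pm1}$ is triangular, (4) and (19) give
$$|Q_j|_i\le TC_1^2(S_{i-1}^2+\bar w)+1.$$
From (14) and (15),
$$S_i\le3C_1^3\big(R+\sup_{j,t}|Q_j(t)|_i\big).$$
Induction on $i$ yields $S_i\le R_i$. Thus $\|r\|\le\bar R$ and $\|F_j\|\le\frac12$.

Both inequalities in (18) therefore hold with a margin, and the state is bounded on bounded time intervals. The maximal interval must be $[t_1,\infty)$.

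The first bound in (17) follows from (9), (13), (15), and (19). The second follows from $\dot x=v+P_jr$ and $\|\dot\xi_j\|\le2C_0\delta_j^{-m}/T$. For constant $\delta_j$, every term of (10) is bounded. ∎

*Remark 2.* The constant $R$ is arbitrary. Some hypothesis on $[t_0,t_1]$ cannot be avoided, because no input acts there and the quadratic term may cause finite escape. If $\rho$ is constant and $\dot v=B(v,v)$ conserves a positive definite quadratic form, then a valid $R$ follows from any bound on the initial state. In that case Theorem 1 covers every initial state, every $D$, and every $T$.

The converse uses only plants and disturbances that satisfy the smoothness assumptions of [1].

**Theorem 2.** *Let Assumptions 3 and 4 hold. Suppose that (3) fails, $h=g=0$, and $\tau_i\ge\tau_0>0$. There is $\gamma>0$, depending only on $B$, with the following property. Let $D,D_1>0$, and let $\theta\in(0,\tau_0]$ satisfy $\theta\sup\|\dot x_d\|\le\gamma$. For every causal controller and initial state, there is a $C^1$ disturbance with $\|d\|\le D$ and $\|\dot d\|\le D_1$ for which the solution either escapes in finite time or satisfies*
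$$\limsup_{t\to\infty}\|e_1(t)\|\ge\gamma\min\{1,\ D\theta^2,\ D_1\theta^3\}.\tag{20}$$

*Proof.* Take $\ell,c,\eta_0$ from Lemma 1. Set $\gamma\triangleq\min\{\eta_0/4,\ 1/(8\pi\|\ell\|)\}$, and let $\varepsilon$ be the right-hand side of (20).

The disturbance is built on consecutive windows of length $\theta$. Suppose it has been fixed up to time $s_0$. On $[s_0,s_0+\theta]$, consider the two continuations
$$d^\pm(t)=\pm\mu\sin^2\!\big(\pi(t-s_0)/\theta\big)\,c,\qquad\mu\triangleq\min\{D,D_1\theta/\pi\}.$$
Since $\theta\le\tau_0$, the same input reaches the plant in both cases. Assume that both solutions $x^\pm$ exist and satisfy $\|e_1\|<\varepsilon$ on the window. With $y\triangleq(x^++x^-)/2$ and $\Delta\triangleq\dot x^+-\dot x^-$, bilinearity gives the exact equation
$$\dot\Delta=A(\dot y)\Delta+2d^+,\qquad\Delta(s_0)=0.$$

Let $G(t,s)$ be its transition matrix, and let $S(t)\triangleq A(y(t)-y(s))$. The matrix $M\triangleq e^{-S}G(t,s)$ starts at $I$ and satisfies
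$$\dot MM^{-1}=\Big(\frac{d}{dt}e^{-S}\Big)e^S+e^{-S}\dot Se^S\in\mathfrak h,$$
because the two terms equal $-\dot S$ and $\dot S$ modulo brackets. Hence $M\in H$.

Also $\|y(t)-y(s)\|\le2\varepsilon+\gamma\le\eta_0$, so (6) gives $\ell^TG(t,s)c\ge\frac12$. Integrating twice,
$$2\varepsilon\|\ell\|>\ell^T(x^+-x^-)(s_0+\theta)\ge\mu\int_0^\theta(\theta-s)\sin^2\frac{\pi s}{\theta}\,ds=\frac{\mu\theta^2}4.$$
This contradicts the definition of $\varepsilon$. One of the two continuations therefore escapes or reaches $\|e_1\|\ge\varepsilon$. Selecting it in each window gives the required disturbance. ∎

The next result shows that the high speed in Theorem 1 cannot be avoided.

**Theorem 3.** *Let Assumptions 3 and 4 hold, with $B$ arbitrary, $h=g=0$, and $\tau_i\ge\tau_0>0$. Suppose a causal controller, from some initial state, ensures*
$$\|e_1\|\le\varepsilon\le1,\qquad\|\dot x\|\le V\qquad\text{on }[t_*,\infty)$$
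*for every measurable $d$ with $\|d\|\le D$ that vanishes before $t_*$. Then*
$$\varepsilon(1+\varepsilon V)\ge\gamma_0,\tag{21}$$
*where $\gamma_0>0$ depends only on $B,D,\tau_0$ and the bounds on $x_d$ and $\dot x_d$.*

*Proof.* Let $x^0$ be the response to $d=0$, let $e^0\triangleq x_d-x^0$, and let $G(t,s)$ be the transition matrix of $A(\dot x^0)$. For $t,s\ge t_*$,
$$\|G(t,s)\|^n\ge\det G(t,s)=\exp\operatorname{tr}A\big(x^0(t)-x^0(s)\big)\ge\gamma_1^n,$$
with $\gamma_1>0$, because $\|x^0\|\le\sup\|x_d\|+1$. With $t'\triangleq t_*+\tau_0/2$, some basis vector $b_i$ therefore satisfies
$$\int_{t_*}^{t'}\|G(t',s)^Tb_i\|\,ds\ge\frac{\gamma_1\tau_0}{2n}.$$
Let $d'(s)$ have norm $D/2$ and the direction of $G(t',s)^Tb_i$. The solution of
$$\dot\Delta=A(\dot x^0)\Delta+d',\qquad\Delta(t_*)=0,$$
then has $\|\Delta(t')\|\ge\gamma_1\tau_0D/(4n)$. Fix $\eta>0$ no larger than this number, with $8\|B\|\eta^2\le D$. Let $s_0\le t'$ be the first time at which $\|\Delta\|=\eta$, and set $d'=0$ after $s_0$.

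Write $G=G(\cdot,s_0)$. Integration by parts gives
$$G(t)-I=\int_{s_0}^tA(\dot x_d)G\,ds-\big[A(e^0)G\big]_{s_0}^t+\int_{s_0}^tA(e^0)A(\dot x^0)G\,ds.$$
As long as $\|G\|\le2$, the right-hand side has norm at most $\gamma_2\big(\varepsilon+(t-s_0)(1+\varepsilon V)\big)$, for a constant $\gamma_2>0$.

If $\gamma_2\varepsilon\ge\frac14$, then (21) already holds. Otherwise, $\|G-I\|\le\frac12$ on $[s_0,s_0+\theta]$, where
$$\theta\triangleq\frac{\min\{\tau_0/2,\ 1/(4\gamma_2)\}}{1+\varepsilon V}.$$
In particular, $\|\Delta\|\le2\eta$ up to time $s_0+\theta$.

Apply $d=d'-B(\Delta,\Delta)$ on $[t_*,s_0+\theta]$, and $d=0$ elsewhere. Then $\|d\|\le D$. The input reaching the plant is unchanged until $t_*+\tau_0$, so the velocity on this interval is exactly $\dot x^0+\Delta$. Both trajectories stay within $\varepsilon$ of $x_d$. Hence
$$4\varepsilon\ge\Big\|\int_{s_0}^{s_0+\theta}\Delta\,dt\Big\|\ge\frac{\eta\theta}2,$$
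which proves (21). ∎

*Remark 3.* For $\varepsilon\le\gamma_0/2$, (21) gives $V\ge\gamma_0/(2\varepsilon^2)$. The speed in Theorem 1 thus has optimal order whenever $m=2$, which by Proposition 1 is generic for $n\ge3$. The optimal order is not determined here when $m>2$ or when a bound on $\dot d$ is available.

**Corollary 1.** *Let Assumptions 1–4 hold with $\rho$ constant. Let $B$ be an unknown element of a known compact set $\mathcal B$. Suppose each $B\in\mathcal B$ satisfies (3) and $v^TM_BB(v,v)\equiv0$ for a symmetric matrix with $I\preceq M_B\preceq\bar\mu I$, where $\bar\mu$ is fixed. Then, for all $R,\varepsilon>0$, one causal controller ensures bounded signals and $\|e_1(t)\|\le\varepsilon$ for $t\ge t_0+5T$, whenever $\|e_1(t_0)\|,\|\dot e_1(t_0)\|\le R$.*

*Proof.* Apply $u_{\tau_i}=\dot\chi$ on $I_1$ and $u_{\tau_i}=0$ on $I_2$. Here $\chi$ is smooth, is supported inside $I_1$, and equals $\lambda b$ on a short interval for each $b\in\{b_i+b_l:i\le l\}$. For any $\lambda\ge1$, its support can be made so small that $\int(\|\chi\|+\|\chi\|^2)\le1$.

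The signal $z\triangleq\dot x-\chi$ satisfies
$$\dot z=B(z,z)+A(\chi)z+B(\chi,\chi)+w.$$
Gronwall's inequality for $(z^TM_Bz)^{1/2}$ bounds $z$, and hence $e_1$, on $[t_0,t_3]$, uniformly in $\lambda$ and $B$. Thus (16) holds with $t_3$ in place of $t_1$ and a constant $R'$ independent of $\lambda$.

Across an interval where $\chi=\lambda b$, the measured difference quotient of $\dot x$ is $\lambda^2B(b,b)+O(\lambda)$. By polarization, $B$ is known to within $O(1/\lambda)$ at time $t_2$.

The proof of Theorem 1 uses the time before $t_1$ only through (16), so its controller can be started at $t_3$. For each $\hat B\in\mathcal B$, design it for $\hat B$, $D+1$, $R'$, and accuracy $\varepsilon$. Let $V(\hat B)$ be its speed bound.

This controller also works when $\|B-\hat B\|\le(V(\hat B)+1)^{-2}$. Indeed, while $\|\dot x\|\le V(\hat B)+1$, the model error is an additional disturbance of norm at most one, and Theorem 1 then keeps $\|\dot x\|\le V(\hat B)$.

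Finitely many of the open balls with half these radii cover $\mathcal B$. Choose $\lambda$ so that the estimation error is less than a quarter of the smallest full radius. At time $t_2$, select a center whose distance from the estimate is at most three quarters of its full radius. The true $B$ lies in the corresponding full ball. The selected controller achieves accuracy $\varepsilon$ from $t_5\le t_0+5T$ onward. ∎

## V. Conclusion

Under Assumptions 1–4 and the initial bound (16), an input delay bounded away from zero limits the position accuracy of (1) exactly when the convex hull of the holonomy group of the quadratic term excludes zero. For $n\ge2$ that case is exceptional, although it contains the plants with $B=0$. In every other case, the position error can be made arbitrarily small in finite time, for any state delay.

The result concerns what feedback can achieve in principle. It relies on advance knowledge of the input delay, and on speeds and inputs that grow as the tolerance shrinks. Quadratic terms that depend on position, as in general manipulators, are not covered. In the rigid-body example, $x$ is the integral of the body rates and not the attitude. Extending the condition to those systems remains open.
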